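# Second-Order Optimal Transfer Learning for Portfolio Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Zhang and Zhang (2025) average long-only portfolios estimated in several markets and show that the resulting Sharpe ratio approaches the maximum. We sharpen this by one order. With the same candidates and a new weight criterion, the Sharpe ratio is within $O(1/N)$ of that of the best weights in hindsight when the number $s$ of assets held grows moderately, whereas ignoring the sources loses order $s/N$. The rate is optimal, and the markets may be arbitrarily dependent on each date. As $s\to\infty$, we also bound the variance of the Sharpe ratio by an explicit function of its expected regret, and we show that this function is the best possible for Gaussian returns. Forward validation has neither property, and the variance theorem stated for it is false.

---

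An investor with a short return history can borrow portfolios estimated in related markets, but must decide how much weight they deserve. Following the single-source method of Cao et al. (2023), Wang, Zhang and Zhang (2025), henceforth WZZ, combine the long-only sample tangency portfolios of a target and $M$ sources by forward validation. Their main result, Theorem 2, says that the attained Sharpe ratio divided by the maximal one tends to 1. As they observe, the portfolio that ignores the sources has this property too. The value of transfer therefore lies in the *regret*, the shortfall from the maximal Sharpe ratio, and a first-order limit does not measure it.

In this article we keep the candidates and the weight set of WZZ and change only the criterion. We maximize the in-sample Sharpe ratio after charging each candidate for its optimism. We obtain three guarantees.

(i) First-order optimality holds with an explicit rate and with no assumption on the sources.

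(ii) Under primitive conditions, the strategy matches the best weights in hindsight up to a term of smaller order than the standard deviation of the non-transfer Sharpe ratio as $s\to\infty$. It also discards uninformative sources at an explicit rate.

(iii) Suppose that transfer multiplies the expected regret by $\varrho$. For elliptical target returns, and informative sources no noisier than the target, it multiplies the variance of the Sharpe ratio asymptotically by at most

$$
\Psi(\varrho)=\begin{cases}2\varrho-2\varrho^2+\varrho^4,&0\le \varrho\le 1/3,\\ (5+22\varrho)/27,&\varrho\ge 1/3.\end{cases}\tag{1}
$$

This bound is attained at every $\varrho\in(0,1)$.

Theorem 3 of WZZ asserts that forward validation has a variance ratio of at most $1+o(1)$. We show that under their assumptions the ratio can exceed $1.19$ with the five blocks they use, and can be arbitrarily large with more blocks.

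Combining portfolios to reduce estimation risk is well established (Kan and Zhou 2007; Frahm and Memmel 2010), and Lassance et al. (2024) compute the variance of out-of-sample utility for a shrinkage portfolio. Our criterion is a covariance penalty in the tradition of Mallows (1973), Takeuchi (1976) and Hansen (2007). For one candidate it is close to the Sharpe ratio information criterion of Paulsen and Söhl (2020).

The closest work on (ii) is Peng (2026), who improves on Bellec (2018) and proves an $O(M/n)$ oracle inequality for Mallows averaging of affine estimators in regression. Our Lemma 2 is a version of that result. Blanchard et al. (2024) and Jing et al. (2026) give oracle risk guarantees for multi-source estimation. Here the candidates are nonlinear and constrained, the objective is a ratio, and the dependence between markets must be estimated. We know of no earlier counterpart of (iii), even for Gaussian means. The main outside tools are the coupling of Zhai (2018) and the improved Poincaré inequality of Goldstein et al. (2017).

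Section 1 gives the framework, the counterexample and the strategy. Section 2 states the theorems, Section 3 shows their sharpness, and Section 4 concludes. Proofs are in the Appendix.

## 1 Model framework

Market $0$ is the target and markets $1,\dots,M$ are the sources. In market $m$ we observe excess returns $r_{m,t}\in\mathbb R^d$ for $t=N-N_m+1,\dots,N$, where $N=N_0$. Their mean and covariance are $\mu_m$ and $\Sigma_m$. The sample versions $\hat\mu_m$ and $\hat\Sigma_m$ use the divisor $N_m$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_{L^q}$ for moment norms.

Let $\Phi$ be the unit simplex in $\mathbb R^d$, and put

$$
SR(\phi)=\frac{\mu_0^\top\phi}{\sigma(\phi)},\qquad \sigma(\phi)^2=\phi^\top\Sigma_0\phi,\qquad S=\max_{\phi\in\Phi}SR(\phi).
$$

Let $\phi_m\in\Phi$ maximize the Sharpe ratio of market $m$, with value $S_m$. Hats denote sample versions throughout, and a portfolio with zero sample variance is assigned sample Sharpe ratio zero.

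For $w$ in the unit simplex $\mathcal W\subset\mathbb R^{M+1}$, set

$$
\hat\phi(w)=\sum_{m=0}^M w_m\hat\phi_m,\qquad SR(w)=SR(\hat\phi(w)),\qquad \widehat{SR}(w)=\widehat{SR}(\hat\phi(w)).
$$

The non-transfer strategy is $e_0=(1,0,\dots,0)$. We compare a data-driven weight $\tilde w$ with it through

$$
\varrho_N(\tilde w)=\frac{E[S-SR(\tilde w)]}{E[S-SR(e_0)]},\qquad V_N(\tilde w)=\frac{\operatorname{Var}SR(\tilde w)}{\operatorname{Var}SR(e_0)}.
$$

### 1.1 A motivating example

Forward validation cuts the target sample into $K$ blocks. Its weight $\hat w^{FV}$ maximizes the average, over $i<K$, of the sample Sharpe ratio on block $i+1$ of the combination fitted to all earlier data. WZZ use $K=5$.

**Proposition 1.** *For every $K\ge2$ there is a sequence of Gaussian models, with one independent source and $d\to\infty$, that satisfies Assumptions 1–7 of WZZ and has*

$$
\liminf\varrho_N(\hat w^{FV})\ge\tfrac16\log K,\qquad \liminf V_N(\hat w^{FV})\ge\tfrac15\log K.
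$$

*For $K=5$ these lower limits exceed $1.05$ and $1.19$, respectively.*

Thus Theorem 3 of WZZ does not hold as stated. Validation judges the target portfolio on shorter samples than the one finally used, and so gives too much weight to a slightly biased source. In the same example with $K=5$, the strategy below has $\limsup\varrho_N<0.89$ and $\limsup V_N<0.91$. Appendix E proves these claims.

### 1.2 Transfer learning strategy by optimism correction

Let $A_m$ be the support of $\phi_m$, let $s=|A_0|$, and define

$$
b_m=\frac{\mu_m^\top\phi_m}{\phi_m^\top\Sigma_m\phi_m}\,\phi_m,\qquad \lambda_m=\Sigma_mb_m-\mu_m,\qquad x_{m,t}=r_{m,t}-\mu_m.
$$

The entry $-\lambda_{m,j}$ is the alpha of asset $j$ against $\phi_m$. When $S_m>0$, optimality gives $\lambda_m\ge0$, with equality on $A_m$. The influence of date $t$ on $\hat\phi_m$ is

$$
\psi_{m,t}=J_mx_{m,t}(1-b_m^\top x_{m,t}),\qquad J_m=\frac{(I-\phi_m\mathbf 1^\top)(\Sigma_{m,A_mA_m})^{-1}}{\mathbf 1^\top b_m},
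$$

where the inverse is padded with zeros. The curvature of the target's regret is

$$
H=\frac{S}{\sigma(\phi_0)^2}\Big(\Sigma_0-\frac{\Sigma_0\phi_0\phi_0^\top\Sigma_0}{\sigma(\phi_0)^2}\Big).
$$

**Algorithm 1.**

*Step 1. Fit the candidates.* Compute $\hat\phi_m$, $\hat\psi_{m,t}$ and $\hat H$ from the full samples.

*Step 2. Estimate their optimism.* Put

$$
\hat o_m=\frac1{NN_m}\sum_{t=1}^N\hat\psi_{0,t}^\top\hat H\hat\psi_{m,t},
$$

or $\hat o_m=0$ if this is undefined. Truncate $\hat o_m$ to $[-\gamma_N\hat S,\gamma_N\hat S]$, where $\gamma_N=\min\{\hat s\log N/N,\ N^{-1/2}\}$.

*Step 3. Choose the weights.* Hold $\hat\phi(\hat w)$, where

$$
\hat w\in\arg\max_{w\in\mathcal W}\Big\{\widehat{SR}(w)-\sum_{m=0}^Mw_m\hat o_m\Big\}.\tag{2}
$$

If $\hat S\le0$ or no maximizer exists, take $\hat w=e_0$.

A source whose sampling error moves with that of the target, as with dual-listed shares, looks too good in sample. Step 2 charges for this.

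## 2 Asymptotic properties

Limits are taken as $N\to\infty$ with $M$ fixed. All distributions, as well as $d$, $s$ and $N_m$, may vary with $N$. The letters $c$ and $C$ denote positive constants that do not.

**Assumption 1.**

(i) The vectors $(r_{0,t},\dots,r_{M,t})$ are i.i.d. over $t$, and $N_m\ge N$.

(ii) For all $m$, we have $\Sigma_m\succeq cI$, $\max_j|\mu_{m,j}|\le C$, and $E\exp\{(v^\top x_{m,t})^2/C\}\le2$ for every unit vector $v$.

(iii) $d\le N^C$ and $s^2(\log N)^6/N\to0$.

Dependence between markets on a given date is unrestricted. The universe may be much larger than the sample, since the main growth condition concerns only the assets held.

**Assumption 2.** For all $m$, we have $c\le S_m\le C$, $\ c/s\le\phi_{m,j}\le C/s$ for $j\in A_m$, and $\lambda_{m,j}\ge c/\sqrt s$ for $j\notin A_m$.

For a fixed distribution, this says only that $S_m>0$ and that no excluded asset has alpha exactly zero. The supports may differ across markets, and no source needs to resemble the target.

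For an index set $\mathcal D\ni0$, let $\Gamma(w)=\sum_{m\in\mathcal D}w_m$ and

$$
\delta_{\mathcal D}=\max_{m\in\mathcal D}\{S-SR(\phi_m)\},\qquad \xi_{\mathcal D}=\min_{w\in\mathcal W:\,\Gamma(w)=0}\Big\{S-SR\Big(\sum_mw_m\phi_m\Big)\Big\},
$$

with $\min\emptyset=\infty$.

**Theorem 1.** *Under Assumptions 1–2, if $\xi_{\mathcal D}>0$, then*

$$
1-\Gamma(\hat w)=O_p\Big(\sqrt{(\delta_{\mathcal D}+s/N)/\xi_{\mathcal D}}\Big).
$$

This is a quantitative form of the selection property in Theorem 1 of WZZ. The proof is in Appendix B.

Our main result needs no gap between informative and uninformative sources. Put

$$
\eta=\frac{s^{3/2}(\log N)^3}{\sqrt N}=o(\sqrt s),\qquad \Omega_m=\frac{N}{2N_m}H^{1/2}\operatorname{Cov}(\psi_{m,t})H^{1/2}.
$$

**Theorem 2.**

*(i) Let the data and $M$ be arbitrary. Evaluate $SR$ under any $(\mu_0,\Sigma_0)$ with $\Sigma_0\succ0$ and $S>0$. If, for some $\epsilon\le1/6$,*

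$$
|\Sigma_0^{-1/2}(\hat\mu_0-\mu_0)|\le\epsilon S,\qquad\|\Sigma_0^{-1/2}\hat\Sigma_0\Sigma_0^{-1/2}-I\|\le\epsilon,
$$

*then $\max\{SR(\hat w),0\}^2\ge(1-16\epsilon^2-16\gamma_N)S^2$.*

*(ii) Under Assumptions 1–2, for all large $N$,*

$$
\Big\|\max_{w\in\mathcal W}SR(w)-SR(\hat w)\Big\|_{L^2}\le\frac{C(1+\eta)}N,\qquad E[S-SR(e_0)]=\frac{\operatorname{tr}\Omega_0+O(\eta)}N.\tag{3}
$$

Part (i) is deterministic, so it covers drifting markets on taking the moments of date $N+1$. Suppose that $S$ and the smallest eigenvalue of $\Sigma_0$ stay away from zero. Then the target moment errors $O_p(d^\zeta h^{-1/2})$ assumed by WZZ, with $h$ the block length, give

$$
SR(\hat w)/S=1-O_p(d^{2\zeta}/h+\gamma_N).
$$

This is the conclusion of their Theorem 2 with a rate. It uses neither their gap condition nor any condition on the sources.

In part (ii), the benchmark knows the true moments and chooses $w$ after seeing the candidates. The bound is $O(1/N)$ when $s^3(\log N)^6=O(N)$, and is $o(\sqrt s/N)$ whenever $s\to\infty$. In the latter case, if the benchmark's expected regret is at least $c\sqrt s/N$, then

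$$
\frac{E[S-SR(\hat w)]}{E[S-\max_wSR(w)]}\to1.
$$

Optimality therefore holds for the ratio of regrets, and not only for the ratio of Sharpe ratios. The proof is in Appendix C.

Two more conditions are needed for the variance.

**Assumption 3.** $s\to\infty$ and $\operatorname{tr}\Omega_0\ge cs$.

The trace condition is automatic for elliptical target returns. Together with (3), this assumption gives $\varrho_N(\hat w)\le1+o(s^{-1/2})$, so negative transfer is asymptotically excluded.

**Assumption 4.** For some $\mathcal D\ni0$, we have $\delta_{\mathcal D}+s/N=o(\xi_{\mathcal D})$, and $\|\Omega_m\|\le(1+o(1))\|\Omega_0\|$ for all $m\in\mathcal D$.

This is a one-sided counterpart of Assumptions 5 and 7 of WZZ, which ask informative sources to have at least as much data as the target and the same normalized covariance. We do not assume that $\hat w$ converges.

**Theorem 3.** *Under Assumptions 1–4, with $\Psi$ as in (1),*

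$$
V_N(\hat w)\le\kappa\,\Psi(\varrho_N(\hat w))+o(1),\qquad\kappa=\frac{\|\Omega_0\|\operatorname{tr}\Omega_0}{\operatorname{tr}(\Omega_0^2)}.
$$

*If the target returns are elliptical, then $\kappa=1$.*

The function $\Psi$ is increasing and $\Psi(1)=1$. In the elliptical case the new strategy therefore satisfies the inequality that fails for forward validation. Moreover, every one percent reduction in expected regret brings a reduction in variance of at least $22/27$ percent.

**Corollary 1.** *Let Assumptions 1–3 hold. Suppose that the markets in $\mathcal D$ are independent with the law of the target, and that $\xi_{\mathcal D}\ge c$. With $N_{\mathcal D}=\sum_{m\in\mathcal D}N_m$,*

$$
\varrho_N(\hat w)=N/N_{\mathcal D}+o(1),\qquad V_N(\hat w)=(N/N_{\mathcal D})^2+o(1).
$$

Proposition 1 of WZZ gives the variance factor $(M+1)^{-2}$ for equal weights when all markets are known to be identical. Here that factor is reached without knowing which sources are useful. Appendix D proves Theorem 3 and the corollary.

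## 3 Sharpness

**Proposition 2.**

*(i) Let $M=2$, $d\ge2$ and $d^2(\log N)^6/N\to0$. There are two Gaussian models with $s=d$ satisfying Assumptions 1–2 such that, for large $N$, every portfolio rule $\tilde\phi$ has $E[\max_wSR(w)-SR(\tilde\phi)]\ge c/N$ in one of them.*

*(ii) For every $\varrho\in(0,1)$ there are Gaussian models satisfying Assumptions 1–4 with $\varrho_N(\hat w)\to\varrho$ and $V_N(\hat w)\to\Psi(\varrho)$.*

*(iii) For every $\kappa_0>1$ there are models satisfying Assumptions 1–4 with $\kappa\to\kappa_0$ and $V_N(\hat w)\to(81+54\kappa_0)/256$.*

Hence the rate $1/N$, the curve $\Psi$ and the linear growth in $\kappa$ cannot be improved. By (3), the limits in (ii) and (iii) are shared by the best weights in hindsight. The proof is in Appendix F.

## 4 Conclusion

Correcting the in-sample Sharpe ratio for optimism makes transfer optimal at the scale of the regret, and gives a sharp relation between the gains in mean and in variance.

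The first-order guarantee needs only accurate target moments. The second-order results use serial independence, light tails, bounded spectra and Assumption 2, which are not implied by the high-level conditions of WZZ. Theorem 3 also needs $s\to\infty$. We leave open whether these conditions, or the term $\eta$, can be removed. The study is theoretical and reports no experiments.

## Appendix A. Reduction to a Gaussian problem

Assumptions 1–2 are in force. Let $L=\log N$ and $\nu=L\sqrt{s/N}$, so that $\eta=N\nu^3$ and $\nu\sqrt s\to0$. Let $\mathcal A=\bigcup_mA_m$ and $T=(H/2)^{1/2}$. The assumptions give

$$
|\mathcal A|\le Cs,\quad |b_m|\le C,\quad\mathbf 1^\top b_m\asymp\sqrt s,\quad\|J_m\|\le C/\sqrt s,\quad\|H\|\le Cs,\quad\|\Omega_m\|\le C.
$$

Here we used that $I-\phi_m\mathbf 1^\top$ has bounded norm on vectors supported on $\mathcal A$.

Put $z_{m,t}=T\psi_{m,t}$, and let bars denote averages over a market's sample. Let $(Z_m)$ be centered and jointly Gaussian with the covariance of $(\sqrt N\bar z_m)$. Then $\operatorname{Cov}Z_m=\Omega_m$, which has rank at most $Cs$. Define

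$$
\beta_m=\sqrt N\,T(\phi_m-\phi_0),\quad X_m=\beta_m+Z_m,\quad\ell_m=\frac{N\lambda_0^\top\phi_m}{\sigma(\phi_0)}\ge0,\quad a_m=EZ_0^\top Z_m.
$$

Note that $\beta_0=0$ and $\ell_0=0$. For any family indexed by $m$, write $X(w)=\sum_mw_mX_m$, and so on. Finally, set

$$
R(w)=N\{S-SR(w)\},\qquad F(w)=|X(w)|^2+\ell(w),
$$

$$
G(w)=|X(w)-Z_0|^2+\ell(w)+2a(w).
$$

Let $w^\circ$ be a measurable minimizer of $F$ on $\mathcal W$, and let $F^\circ=F(w^\circ)$.

**Lemma 1.** *The $Z_m$ can be coupled with the data so that*

$$
\Delta=\max\Big\{\big|R(e_0)-|Z_0|^2\big|,\ |R(\hat w)-F(\hat w)|,\ |\min R-F^\circ|,\ G(\hat w)-\min G\Big\}
$$

*satisfies $\|\Delta\|_{L^2}\le C\eta$.*

*Proof.* Let $g_{m,t}=x_{m,t}(1-b_m^\top x_{m,t})+\Sigma_mb_m$. This vector is centered and has sub-exponential marginals. Since $J_m\Sigma_mb_m=0$, we have $\psi_{m,t}=J_mg_{m,t}$.

Fix a large constant $k$. Under any coupling, the following hold for all $m$ on an event $\mathcal E$ of probability at least $1-N^{-k}$.

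- (a) On every set $\mathcal A\cup\{j\}$, $|\hat\mu_m-\mu_m|+\|\hat\Sigma_m-\Sigma_m\|\le C\nu$. The same holds for moments computed from dates $1,\dots,N$.
- (b) $|v^\top\bar g_m|\le C\nu/\sqrt s$ for any prescribed family of polynomially many bounded vectors $v$.
- (c) For $1\le t\le N$, $|(x_{m,t})_{\mathcal A}|\le C\sqrt{sL}$ and $|b_m^\top x_{m,t}|\le C\sqrt L$. Also $|Z_m|\le C\sqrt N\nu$.
- (d) $|N^{-1}\sum_{t=1}^Nz_{0,t}^\top z_{m,t}-Ez_{0,1}^\top z_{m,1}|\le C\eta$.

Items (a)–(c) follow from union bounds with the sub-Gaussian covariance bound, Bernstein's inequality and sub-Gaussian tails (Vershynin 2018, Chapters 2 and 4). Item (d) is Hoeffding's inequality after truncation at $CsL^2$. Apart from the construction of the coupling, Steps 1–4 take place on $\mathcal E$.

*Step 1: the candidates.* Drop the index $m$. On each set $A\cup\{j\}$,

$$
\hat\mu-\hat\Sigma b=-\lambda+\bar g+\bar x(\bar x^\top b)=-\lambda+\bar g+O(\nu^2).
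$$

Let $\tilde b=\hat\Sigma_{AA}^{-1}\hat\mu_A$, padded with zeros, and let $\tilde\lambda=\hat\Sigma\tilde b-\hat\mu$. Then $\tilde\lambda_A=0$ and, for $j\notin A$,

$$
\tilde b-b=\Sigma_{AA}^{-1}\bar g_A+O(\nu^2),\qquad\tilde\lambda_j-\lambda_j=\Sigma_{jA}\Sigma_{AA}^{-1}\bar g_A-\bar g_j+O(\nu^2).
$$

By (b) and $\nu\sqrt s\to0$, every coordinate of these differences is $O(\nu/\sqrt s)$. Assumption 2 then gives, uniformly in $j$,

$$
\tilde b_j=b_j(1+O(\nu)),\qquad\tilde\lambda_j=\lambda_j(1+O(\nu)).\tag{4}
$$

For $\phi\in\Phi$ we have $\hat\mu^\top\phi=\tilde b^\top\hat\Sigma\phi-\tilde\lambda^\top\phi$. By Cauchy–Schwarz, the unique sample optimum is $\tilde b/\mathbf 1^\top\tilde b$. Hence $\hat A=A$, $\hat b=\tilde b$, $\hat\lambda=\tilde\lambda$, and

$$
\hat\phi-\phi=\frac{(I-\phi\mathbf 1^\top)(\hat b-b)}{\mathbf 1^\top\hat b}=\bar\psi+O(\nu^2/\sqrt s).\tag{5}
$$

Also $\|\hat J_m-J_m\|\le C\nu/\sqrt s$ and $\|(\hat H-H)_{\mathcal{AA}}\|\le Cs\nu$.

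*Step 2: the coupling.* We use Theorem 1.1 of Zhai (2018). It states that a sum of $n$ i.i.d. centered vectors in $\mathbb R^p$, each of norm at most $B$, can be coupled with a Gaussian vector of the same covariance at $L^2$ distance at most $5\sqrt pB(1+\log n)$.

The stacked vector $(z_{m,t})_m$ lies in a space of dimension at most $Cs$. Truncating it at norm $C\sqrt sL$ and recentering changes it by at most $N^{-1/2}$ in $L^2$. The two corresponding Gaussian vectors can be coupled at that same distance. A sum over $n$ dates can therefore be coupled with error at most $CsL(1+\log n)+2\sqrt{n/N}$.

The starting dates of the markets cut time into at most $M+1$ intervals, which we couple independently. An interval of length $n$ enters $\sqrt N\bar z_m$ only if $n\le N_m$, and then with the factor $\sqrt N/N_m$. Since $(1+\log x)/x$ decreases for $x\ge1$,

$$
\tau=\max_m|\sqrt N\bar z_m-Z_m|\quad\text{satisfies}\quad\|\tau\|_{L^2}\le CsL^2/\sqrt N=C\sqrt N\nu^2.
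$$

Put $Y_m=\sqrt N\,T(\hat\phi_m-\phi_0)$. On $\mathcal E$, items (b) and (c) and equation (5) give

$$
|Y_m-X_m|\le\tau+C\sqrt N\nu^2\le C\sqrt N\nu.\tag{6}
$$

*Step 3: the penalty.* Drop $m$ again. By (a) and (c), for $1\le t\le N$,

$$
|\hat J\hat x_t-Jx_t|\le C\nu\sqrt L,\qquad|\hat J\hat x_t|\le C\sqrt L,\qquad|\psi_t|\le CL.
$$

Over these dates, $\hat b^\top\hat x_t-b^\top x_t$ has root mean square $O(\nu)$ by (a). Hence $|\hat\psi_t-\psi_t|$ has root mean square $O(\nu L)$. Using (d), the untruncated penalty satisfies

$$
N\hat o_m=2a_m+O(s\nu L^2)=2a_m+O(\eta).\tag{7}
$$

This is $O(s)$, whereas $N\gamma_N\hat S\asymp sL$. So the truncation is inactive for large $N$.

*Step 4: the objective.* Let $\phi\in\Phi$ be supported on $\mathcal A$ with entries at most $C/s$, so that $\sigma(\phi)\asymp s^{-1/2}$. Let $v=\phi-\phi_0$, and let $\rho$ be the correlation between the target returns of $\phi$ and $\phi_0$. From $\mu_0=\Sigma_0b_0-\lambda_0$ and $H\phi_0=0$,

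$$
S-SR(\phi)=S(1-\rho)+\frac{\lambda_0^\top\phi}{\sigma(\phi)},\qquad S(1-\rho^2)=\frac{\sigma(\phi_0)^2}{\sigma(\phi)^2}v^\top Hv.
$$

We have $v^\top Hv\asymp s\min_y|v-y\phi_0|^2\asymp s|v|^2$, because $v=(I-\phi_0\mathbf 1^\top)(v-y\phi_0)$ for every real $y$. Also

$$
(1-\rho^2)/2\le1-\rho\le2\sigma(v)^2/\sigma(\phi_0)^2.
$$

With $Q(\phi)=\frac12v^\top Hv+\lambda_0^\top\phi/\sigma(\phi_0)$, it follows that

$$
S-SR(\phi)\asymp Q(\phi),\qquad S-SR(\phi)=Q(\phi)(1+O(\nu))\ \text{ if }Q(\phi)=O(\nu^2).\tag{8}
$$

The same argument applies to the sample quantities, centered at $\hat\phi_0$. By (4) and the bound on $\hat H-H$,

$$
NQ(\hat\phi(w))=(1+O(\nu))\{|Y(w)|^2+\ell(w)\},
$$

$$
N\hat Q(\hat\phi(w))=(1+O(\nu))\{|Y(w)-Y_0|^2+\ell(w)\}.
$$

The weight $\hat w$ minimizes $\hat G(w)=N\{\hat S-\widehat{SR}(w)+\hat o(w)\}$. Put $f(w)=|\beta(w)|^2+\ell(w)$. Each of $R$, $F$, $\hat G$ and $G$ is $O(N\nu^2)$ at $e_0$, and is at least $cf(w)-CN\nu^2$ everywhere. All their minimizers thus lie in a set $\{f\le CN\nu^2\}$. On that set, (6)–(8) give

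$$
|R-F|+|\hat G-G|\le C(\eta+\sqrt N\nu\tau).
$$

Hence $\|\Delta1_{\mathcal E}\|_{L^2}\le C\eta$.

Finally, $|SR|\le C\sqrt d$ on $\Phi$. So we always have $\Delta\le N^{C'}(1+\max_m|Z_m|^2)$, with $C'$ independent of $k$. Taking $k$ large makes the contribution of $\mathcal E^c$ at most $\eta$. ∎

Write $Z_m=B_m\omega$, where $\omega$ is a standard Gaussian vector. Then $B_mB_m^\top=\Omega_m$. The next lemma follows the strong convexity and seminorm argument of Peng (2026, Theorem 2). We prove it because we need linear costs and approximate minimizers.

**Lemma 2.** *There is a random variable $\Xi$ with $\|\Xi\|_{L^4}\le C$ such that $F(\hat w)-F^\circ\le2\Delta+8\Xi^2$.*

*Proof.* For $u\in\mathbb R^{M+1}$ let $|u|_*^2=|\beta(u)|^2+\|B(u)\|_F^2=E|X(u)|^2$. Define

$$
\Xi=\max_n\sup_{|u|_*\le1}\Big\{|\beta(u)^\top Z_n|+\big|Z(u)^\top Z_n-\operatorname{tr}(B(u)^\top B_n)\big|\Big\}.
$$

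For fixed $u$, the two expressions inside the absolute values are centered Gaussian polynomials of degree at most two, with variance at most $2\|B_n\|^2|u|_*^2$. They are linear in $u$ and vanish when $|u|_*=0$. Expand $u$ in a $|\cdot|_*$-orthonormal basis, which has at most $M+1$ elements. Equivalence of moments for Gaussian polynomials then gives $\|\Xi\|_{L^4}\le C$.

If $u$ is a difference of two weights, then $\sum_n|u_n|\le2$. Expanding the square gives

$$
|X(u)|^2\ge|u|_*^2-4\Xi|u|_*.\tag{9}
$$

Take $u=\hat w-w^\circ$. Comparing $G(\hat w)$ with $G$ at the midpoint of $\hat w$ and $w^\circ$ gives

$$
G(\hat w)-G(w^\circ)\le2\Delta-|X(u)|^2/2.
$$

Since $F(w)-G(w)=2X(w)^\top Z_0-2a(w)-|Z_0|^2$, we obtain

$$
F(\hat w)-F^\circ\le2\Delta-\tfrac12|u|_*^2+4\Xi|u|_*\le2\Delta+8\Xi^2.\qquad∎
$$

Together, the two lemmas yield

$$
\|R(\hat w)-F^\circ\|_{L^2}+\|\min R-F^\circ\|_{L^2}\le C(1+\eta),\qquad\big\|R(e_0)-|Z_0|^2\big\|_{L^2}\le C\eta.\tag{10}
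$$

## Appendix B. Proof of Theorem 1

We may assume that $\mathcal D$ omits some index. By (8),

$$
f(w)=|\beta(w)|^2+\ell(w)\asymp N\Big\{S-SR\Big(\sum_mw_m\phi_m\Big)\Big\}.
$$

Write $w=(1-t)w'+tw''$, where $t=1-\Gamma(w)$, $\Gamma(w')=1$ and $\Gamma(w'')=0$. Then

$$
t^2f(w'')\le2f(w)+2\max_{m\in\mathcal D}|\beta_m|^2,\qquad f(w)\le2F(w)+2\max_m|Z_m|^2.
$$

Therefore

$$
(1-\Gamma(w))^2N\xi_{\mathcal D}\le C\Big\{F(w)+\max_m|Z_m|^2+N\delta_{\mathcal D}\Big\}.\tag{11}
$$

By Lemma 2, $F(\hat w)\le|Z_0|^2+2\Delta+8\Xi^2=O_p(s)$, and the theorem follows. The same conclusion holds for $w^\circ$. ∎

## Appendix C. Proof of Theorem 2

Part (ii) follows from (10).

For part (i), we may assume $\gamma_N<1/16$. The hypotheses give $\hat S>0$ and $\hat S^2\le S^2(1+\epsilon)^2/(1-\epsilon)\le2S^2$. Comparison with $e_0$ in (2) gives $\widehat{SR}(\hat w)\ge(1-2\gamma_N)\hat S$.

Let $U(b)=2\mu_0^\top b-b^\top\Sigma_0b$, with sample version $\hat U$. The maximum of $U$ along the ray through $\phi$ is $\max\{SR(\phi),0\}^2$, and $U(b_0)=S^2$. Let $b$ maximize $\hat U$ along the ray through $\hat\phi(\hat w)$, and put $u=b-b_0$.

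We have $\hat U(b)\ge(1-4\gamma_N)\hat S^2$ and $\hat U((b+b_0)/2)\le\hat S^2$. Hence

$$
\hat U(b_0)-\hat U(b)\le8\gamma_N\hat S^2-\tfrac12(1-\epsilon)\sigma(u)^2.
$$

Since $\sigma(b_0)=S$, the hypotheses also give

$$
(\hat U-U)(b)-(\hat U-U)(b_0)\le4\epsilon S\sigma(u)+\epsilon\sigma(u)^2.
$$

Adding the two inequalities,

$$
S^2-U(b)\le16\gamma_NS^2+4\epsilon S\sigma(u)-\tfrac14\sigma(u)^2\le16(\gamma_N+\epsilon^2)S^2.\qquad∎
$$

## Appendix D. Proofs of Theorem 3 and Corollary 1

In the next lemma and its proof, write $B=B(w^\circ)$, $\beta=\beta(w^\circ)$ and $X=\beta+B\omega$. All three are random. Let $\bar\sigma=\max\{\|B\|,\|B_0\|\}\le C$.

**Lemma 3.** *For $q\in[0,1/3]$, let $\theta=2-4q+4q^3$ and $\alpha=2q^2-3q^4$. Uniformly in $q$,*

$$
\operatorname{Var}F^\circ\le2E\big[\bar\sigma^2(\theta F^\circ+\alpha\operatorname{tr}\Omega_0)\big]+C\sqrt s.
$$

*Proof. Step 1: Poincaré's inequality.* The derivative of $F$ at $w^\circ$ toward $e_0$ is nonnegative. Since $\ell\ge0$ and $\ell_0=0$, this gives

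$$
|X|^2\le X^\top Z_0,\qquad\text{and hence}\qquad|X|\le|Z_0|.\tag{12}
$$

As a function of $\omega$, the minimum $F^\circ$ is locally Lipschitz. Where it is differentiable, its gradient is that of the smooth function attaining the minimum, namely $2B^\top X$. This is square integrable by (12).

Goldstein et al. (2017; Theorem 6.2 of the arXiv version) show that $\operatorname{Var}h(\omega)\le\frac12E|\nabla h|^2+\frac12|E\nabla h|^2$ whenever $h$ and its weak gradient are square integrable. Thus

$$
\operatorname{Var}F^\circ\le2E|B^\top X|^2+2|EB^\top X|^2.\tag{13}
$$

*Step 2: replacing quadratic forms by traces.* Let $\Pi$ be the orthogonal projection onto the span of the $\beta_m$, which has dimension at most $M$. Let

- $\Theta_1$ be the maximum of $|\Pi P\omega|$ over all matrices $P$ of the form $B_l$ or $B_lB_m^\top B_n$;
- $\Theta_2$ be the maximum of $|\omega^\top P\omega-\operatorname{tr}P|$ over all $P$ of the form $B_m^\top B_n$ or $B_k^\top B_lB_m^\top B_n$.

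There are boundedly many such matrices, each of bounded norm and of rank at most $Cs$. So $E\Theta_1^2\le C$ and $E\Theta_2\le C\sqrt s$. By (12), $|\beta|=|\Pi\beta|\le|Z_0|+\Theta_1$. Put $\Theta=\Theta_2+\Theta_1(|Z_0|+\Theta_1)$, so that $E\Theta\le C\sqrt s$.

Let $x_i$ and $y_i$ be the singular values of $B$ and $B_0$ in decreasing order, and let $W=|\beta|^2+\sum_ix_i^2$. Products involving $B$ are convex combinations of the fixed products above. Consequently, despite the randomness of $w^\circ$,

$$
\big||X|^2-W\big|\le2\Theta,\qquad X^\top Z_0\le\operatorname{tr}(B^\top B_0)+\Theta,
$$

$$
|B^\top X|^2\le\sum_ix_i^4+\bar\sigma^2|\beta|^2+2\Theta.
$$

The first two bounds, (12) and von Neumann's trace inequality give

$$
W\le F^\circ+2\Theta,\qquad W\le\sum_ix_iy_i+3\Theta.\tag{14}
$$

For a fixed unit vector $v$, we have $E|v^\top B^\top B\omega|\le\sum_{m,n}E|v^\top B_m^\top B_n\omega|\le C$. Hence $|EB^\top X|\le E[\bar\sigma|\beta|]+C$. As $E|\beta|\le C\sqrt s$, inequality (13) becomes

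$$
\operatorname{Var}F^\circ\le2E\Big[\sum_ix_i^4+2\bar\sigma^2|\beta|^2\Big]+C\sqrt s.\tag{15}
$$

*Step 3: a scalar inequality.* Note that $0\le\theta\le2$. Let $P(x,y)=2x^2-(2-\theta)xy+\alpha y^2$. For $0\le x\le1$ and $0\le q\le1/3$,

$$
P(x,1)-x^4=(x-q)^2(2-x^2-2qx-3q^2)\ge0.
$$

By homogeneity, $x^4\le y^2P(x,y)$ when $0\le x\le y$. When $x\ge y\ge0$, the function $P(x,y)-x^2$ is nondecreasing in $x$ and nonnegative at $x=y$, so $x^4\le x^2P(x,y)$.

In both cases $x_i^4\le\bar\sigma^2P(x_i,y_i)$. Summing and using (14),

$$
\begin{aligned}
\sum_ix_i^4+2\bar\sigma^2|\beta|^2&\le\bar\sigma^2\Big\{2W-(2-\theta)\sum_ix_iy_i+\alpha\operatorname{tr}\Omega_0\Big\}\\
&\le\bar\sigma^2\{\theta F^\circ+\alpha\operatorname{tr}\Omega_0+6\Theta\}.
\end{aligned}
$$

Substituting this in (15) proves the lemma. ∎

**Proof of Theorem 3.** By (11) and Assumption 4, $1-\Gamma(w^\circ)\to0$ in probability, and hence in $L^2$. Also

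$$
\bar\sigma^2\le\|\Omega_0\|+o(1)+C(1-\Gamma(w^\circ)),\qquad\|F^\circ\|_{L^2}\le Cs.
$$

By (10), $EF^\circ=\varrho_N(\hat w)\operatorname{tr}\Omega_0+o(s)$. Choose $q=\min\{\varrho_N(\hat w),1/3\}$, for which $\theta\varrho_N(\hat w)+\alpha=\Psi(\varrho_N(\hat w))$. Lemma 3 gives

$$
\operatorname{Var}F^\circ\le2\|\Omega_0\|\operatorname{tr}\Omega_0\,\Psi(\varrho_N(\hat w))+o(s).
$$

In particular this variance is $O(s)$. Since $1+\eta=o(\sqrt s)$, (10) implies

$$
\operatorname{Var}R(\hat w)=\operatorname{Var}F^\circ+o(s),\qquad\operatorname{Var}R(e_0)=2\operatorname{tr}(\Omega_0^2)+o(s).
$$

The inequality follows because $\operatorname{tr}(\Omega_0^2)\ge(\operatorname{tr}\Omega_0)^2/s\ge cs$.

Now let the target be elliptical, and restrict all vectors and matrices to $A_0$. Write $x_{0,t}=\Sigma_0^{1/2}u$ with $u$ spherical, and put $n=\Sigma_0^{1/2}b_0/S$. Direct calculation gives

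$$
\Sigma_0^{1/2}J_0^\top HJ_0\Sigma_0^{1/2}=(I-nn^\top)/S.
$$

So $z_{0,t}$ is an isometric image of $(2S)^{-1/2}(1-Sn^\top u)(I-nn^\top)u$. By symmetry, $\Omega_0$ has $s-1$ nonzero eigenvalues, all equal to $(1+S^2Eu_1^2u_2^2)/(2S)$. Thus $\kappa=1$ and $\operatorname{tr}\Omega_0\ge cs$. ∎

**Proof of Corollary 1.** Put $w_m^*=N_m/N_{\mathcal D}$ on $\mathcal D$ and zero elsewhere. Then $F(w^*)=|Z(w^*)|^2$, and $Z(w^*)$ has covariance $(N/N_{\mathcal D})\Omega_0$.

The number $EZ(w^*)^\top Z_m$ is the same for all $m\in\mathcal D$, and is $O(s)$ for every $m$. With $u=w^\circ-w^*$, inequality (9) therefore gives

$$
0\ge F^\circ-F(w^*)\ge|X(u)|^2+2X(u)^\top Z(w^*)\ge|u|_*^2-6\Xi|u|_*-Cs(1-\Gamma(w^\circ)).
$$

By (11), $\|1-\Gamma(w^\circ)\|_{L^2}\le C\sqrt{s/N}$. Hence $\|F^\circ-F(w^*)\|_{L^2}\le C(1+\eta)$, and (10) completes the proof. ∎

## Appendix E. Proof of Proposition 1

Let $p=d-1$, $\mu=\mathbf 1/\sqrt d$ and

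$$
\Lambda=\frac K{K-1}\sum_{i=1}^{K-1}\frac1i\ge\log K.
$$

The target has law $\mathcal N(\mu,I)$, with $N$ a multiple of $K$. The source is independent, with $N_1=N^2$ and law $\mathcal N(\mu+\sqrt{2/N}\,y,I)$, where $y\perp\mathbf 1$ and $|y|^2=3\Lambda p$. For large $N$, working on $\mathbf 1^\perp$, we have $\Omega_0=I_p$, $\beta_1=y$ and $\ell=0$.

*Fixed $d$.* Apply (5) and (8) to each block and each expanding window. In the coordinates $\sqrt N\,T(\phi-\phi_0)$, the following converge jointly in law:

- the block optima, to independent vectors $W_i\sim\mathcal N(0,KI_p)$;
- the optimum of the first $i$ blocks, to the average $\bar W_i$;
- every source fit, to $y$.

Let $t$ be the source weight. Up to a term free of $t$, the validation criterion multiplied by $-N(K-1)$ converges in law, uniformly on $[0,1]$, to

$$
\sum_{i<K}|W_{i+1}-(1-t)\bar W_i-ty|^2.
$$

This is almost surely strictly convex. With $Z=\bar W_K$, it follows that $R(\hat w^{FV})$ converges in law to $R_p=|(1-t_p)Z+t_py|^2$, where $t_p$ is the truncation to $[0,1]$ of

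$$
\frac{\sum_{i<K}(W_{i+1}-\bar W_i)^\top(y-\bar W_i)}{\sum_{i<K}|y-\bar W_i|^2}.
$$

*Large $d$.* Choose a basis in which all coordinates of $y$ are equal. The residuals $\tilde W_i=W_i-Z$ are independent of $Z$. Consider the averages of i.i.d. coordinates

$$
q_1=|Z|^2/p,\qquad q_2=y^\top Z/p,\qquad Z^\top\tilde W_i/p,\qquad y^\top\tilde W_i/p,\qquad\tilde W_i^\top\tilde W_j/p.
$$

Both $t_p$ and $R_p/p$ are smooth functions of these averages near their means. The averages $q_1$ and $q_2$ have variances $2/p$ and $3\Lambda/p$. They are uncorrelated with each other and with the rest. With the rest held at their means,

$$
t_p=\frac{\Lambda}{4\Lambda-1+q_1-2q_2},\qquad\frac{R_p}p=(1-t_p)^2q_1+2t_p(1-t_p)q_2+3\Lambda t_p^2.
$$

Thus $t_p\to1/4$ and $R_p/p\to(9+3\Lambda)/16$ in probability.

Put $\chi=3(\Lambda-1)/(32\Lambda)$. At $(q_1,q_2)=(1,0)$, the partial derivatives of $R_p/p$ are $9/16-\chi$ and $3/8+2\chi$. By the delta method, $\sqrt p\{R_p/p-(9+3\Lambda)/16\}$ has a normal limit with variance at least

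$$
2(9/16-\chi)^2+3\Lambda(3/8+2\chi)^2.
$$

Variances, and means of nonnegative variables, are lower semicontinuous under convergence in law. By (10), for fixed $d$ the mean and variance of $R(e_0)$ tend to $p$ and $2p$. Letting $d=d_N\to\infty$ slowly enough, we get

$$
\liminf\varrho_N(\hat w^{FV})\ge\frac{9+3\Lambda}{16},\qquad\liminf V_N(\hat w^{FV})\ge\Big(\frac9{16}-\chi\Big)^2+\frac{3\Lambda}2\Big(\frac38+2\chi\Big)^2.
$$

These bounds exceed $\Lambda/6$ and $\Lambda/5$. For $K=5$ we have $\Lambda=125/48$ and $\chi=0.05775$, and the bounds are $269/256>1.05$ and $1.194\ldots$

*The assumptions of WZZ.* Take $d_N$ to grow slowly enough for the following as well.

- Their Assumptions 1 and 3 hold with $\zeta=1$ and the true moments as limits.
- Both datasets are informative in their sense, since $|\phi_1-\phi_0|\to0$. No weight has $\Gamma(w)=0$, so their Assumption 2 imposes no restriction.
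- Their Assumptions 4 and 5 hold because $d<N/K$ and $N_1\ge N$.
- Their Assumption 6 holds with limit $(3/4,1/4)$.
- For fixed $d$, applying (5) to each market with its own sample size gives $N_m\operatorname{Cov}\hat\phi_m\to(2/d)(I-\mathbf 1\mathbf 1^\top/d)$. The leading block of order $d-1$ is invertible, which gives their Assumption 7.

Our Assumptions 1–4 also hold, with $\mathcal D=\{0,1\}$. Since $EF^\circ\le\min_wEF(w)$, (10) gives $\limsup\varrho_N(\hat w)\le3\Lambda/(1+3\Lambda)$. For $K=5$ this is $125/141<0.89$, and $\Psi(125/141)<0.91$. ∎

## Appendix F. Proof of Proposition 2

Keep $\mu$ and $p$ from Appendix E.

**(i)** Let $\mu^\pm=\mu\pm v/\sqrt N$ for a unit vector $v\perp\mathbf 1$. In both models the markets are independent, and the sources have laws $\mathcal N(\mu^+,I)$ and $\mathcal N(\mu^-,I)$, with $N^3$ observations each. The target has one of these two laws.

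Applying the second formula in (3) to the matching source alone gives $E[S-\max_wSR(w)]=O(d/N^3)=o(1/N)$. For any $\phi$, the regrets in the two models add up to

$$
2\sqrt{1+1/N}-2\mu^\top\phi/|\phi|\ge1/(2N).
$$

The two laws of the data have overlap $\int\min(dP^+,dP^-)=2P\{\mathcal N(0,1)>1\}$. So one of the two expected regrets is at least $c/N$.

For (ii) and (iii), take $M=1$ and source mean $\mu+\sqrt{2/N}\,y$ with $y\perp\mathbf 1$. For fixed $d$, the covariance of $(Z_0,Z_1)$ converges as $N\to\infty$, and so do the first two moments of $F^\circ$. By (10), it suffices to compute in the limiting model and then let $d_N\to\infty$ slowly. For any fixed $w$, minimizing over the whole line gives

$$
0\le F(w)-F^\circ\le\frac{\{X(w)^\top(X_1-Z_0)\}^2}{|X_1-Z_0|^2}.\tag{16}
$$

**(ii)** Let $q=\min\{\varrho,1/3\}$. Let $\Pi$ project onto a subspace of $\mathbf 1^\perp$ of dimension $k\le p-1$, with $k/p\to(1-\varrho)/(1-q)$. Choose $y$ with $\Pi y=0$ and $|y|^2=kq(1-q)$. Take $N_1=N$, $r_{0,t}\sim\mathcal N(\mu,I)$ and

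$$
x_{1,t}=Dx_{0,t},\qquad D=I+(q^{-1}-1)\Pi.
$$

Then $b_1=\mu_1$, and in the limit $Z_0\sim\mathcal N(0,I_p)$ and $Z_1=D^{-1}Z_0$. In particular Assumption 4 holds with $\mathcal D=\{0,1\}$.

Apply (16) at $w=(0,1)$. The denominator is at least $|y|^2\ge cp$, and

$$
X_1^\top(X_1-Z_0)=y^\top Z_0-q(1-q)(|\Pi Z_0|^2-k)
$$

is $O(\sqrt p)$ in $L^4$. Hence $F^\circ=|X_1|^2+O(1)$ in $L^2$. Finally,

$$
\frac{E|X_1|^2}p=1-\frac kp(1-q)\to\varrho,\qquad\frac{\operatorname{Var}|X_1|^2}{2p}=1-\frac kp(1-2q+2q^2-q^4)\to\Psi(\varrho).
$$

**(iii)** In an orthonormal basis $\mu,v_2,\dots,v_d$, let

$$
x_{0,t}=(u_1,\,h(u_1)u_2,\,u_3,\dots,u_d),
$$

with $u$ standard normal. Choose a bounded $h$ with $Eh(u_1)^2=1$ and $E[h(u_1)^2(1-u_1)^2]=2\kappa_0$. A multiple of the indicator of a suitable half-line will do. Then $\Sigma_0=I$ and, on $\mathbf 1^\perp$, $\Omega_0=\operatorname{diag}(\kappa_0,1,\dots,1)$. Hence $\kappa\to\kappa_0$.

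Take an independent Gaussian source with identity covariance, $N_1=N^2$ and $y=\sqrt{3p}\,v_2$. In the limit $X_1=y$.

Apply (16) at $w=(3/4,1/4)$. The inner product equals $\frac34(p-|Z_0|^2)+\frac12y^\top Z_0$, which is $O(\sqrt p)$ in $L^8$. The denominator is at least a $\chi^2_{p-1}$ variable, whose reciprocal is $O(1/p)$ in $L^4$. So $F^\circ=F(w)+O(1)$ in $L^2$, and

$$
\frac{\operatorname{Var}F(w)}{2p}\to\Big(\frac34\Big)^4+6\kappa_0\Big(\frac3{16}\Big)^2=\frac{81+54\kappa_0}{256}.\qquad∎
$$

## References

Bellec, P. C. 2018. Optimal bounds for aggregation of affine estimators. *Annals of Statistics* 46:30–59.

Blanchard, G., J.-B. Fermanian, and H. Marienwald. 2024. Estimation of multiple mean vectors in high dimension. arXiv:2403.15038.

Cao, H., H. Gu, X. Guo, and M. Rosenbaum. 2023. Risk of transfer learning and its applications in finance. SSRN 4624427.

Frahm, G., and C. Memmel. 2010. Dominating estimators for minimum-variance portfolios. *Journal of Econometrics* 159:289–302.

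Goldstein, L., I. Nourdin, and G. Peccati. 2017. Gaussian phase transitions and conic intrinsic volumes: Steining the Steiner formula. *Annals of Applied Probability* 27:1–47. arXiv:1411.6265.

Hansen, B. E. 2007. Least squares model averaging. *Econometrica* 75:1175–1189.

Jing, W., X. Chen, Y. Duan, K. Wang, and Y. Zhang. 2026. Tuning-free covariance-aware sequential shrinkage for multi-source estimation. arXiv:2606.30615.

Kan, R., and G. Zhou. 2007. Optimal portfolio choice with parameter uncertainty. *Journal of Financial and Quantitative Analysis* 42:621–656.

Lassance, N., A. Martín-Utrera, and M. Simaan. 2024. The risk of expected utility under parameter uncertainty. *Management Science*. doi:10.1287/mnsc.2023.00178.

Mallows, C. L. 1973. Some comments on $C_p$. *Technometrics* 15:661–675.

Paulsen, D., and J. Söhl. 2020. Noise fit, estimation error and a Sharpe information criterion. *Quantitative Finance* 20. arXiv:1602.06186.

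Peng, J. 2026. Optimal rates for aggregation of affine estimators. arXiv:2609.07166.

Takeuchi, K. 1976. Distribution of informational statistics and a criterion of model fitting (in Japanese). *Suri-Kagaku* 153:12–18.

Vershynin, R. 2018. *High-Dimensional Probability*. Cambridge University Press.

Wang, K., X. Zhang, and X. Zhang. 2025. Portfolio optimization via transfer learning. arXiv:2511.21221.

Zhai, A. 2018. A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. *Probability Theory and Related Fields* 170:821–845. arXiv:1602.05565.
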